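# A Threshold Theorem for Imitating a Deterministic Expert from Trajectories with Randomly Placed Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline imitation of a deterministic expert in a finite Markov decision process. Each recorded state-action pair is, independently with probability $\epsilon$, replaced by an arbitrary outlier. For constant $\epsilon$ and a long horizon, almost every trajectory is damaged. We show that the temporal order of the data can make up for this.

Suppose the learner has a finite class $\mathcal F$ of trajectory laws that approximately contains the expert's. Such a class can always be built by discretization. If all nonzero initial and transition probabilities under the expert are at least $p$ and $\epsilon\le p/200$, then $n$ corrupted trajectories yield a policy that departs from the expert with probability $O(\log|\mathcal F|/n)$ per episode. The bound has no term in $\epsilon$ and no explicit dependence on the horizon. For $p\le\epsilon\le1/2$, no learner is consistent.

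For arbitrary dynamics, the same estimator matches a lower bound for learners that are told the law of the expert's states, up to a factor $2$ in $\epsilon$, a factor $4$ in the error and a factor $O(\log|\mathcal F|)$ in $n$. This estimator is not computationally efficient. For $\epsilon\le p/1200$ we also give a polynomial-time algorithm that needs no class $\mathcal F$ and recovers the expert exactly. Its sample size is polynomial in the number of states, the horizon, $1/p$ and the inverse of the smallest nonzero state probability.

## 1 Introduction

Imitation learning trains an agent from recordings of an expert. Its offline form needs neither a reward function nor access to the environment, which makes it attractive wherever exploration is costly or unsafe. With clean recordings the theory is well developed. If a deterministic expert belongs to a class $\Pi$, then Behavior Cloning (BC) on $n$ trajectories departs from the expert with probability $O(\log|\Pi|/n)$ per episode, however long the episodes are [2].

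Recordings are rarely clean. Liu, Tang, Li and Luo [1] asked whether offline imitation can survive when a constant fraction $\epsilon$ of the state-action pairs are arbitrary outliers, and proposed a median-of-means version of BC. By their own estimate, their bound on the loss of return contains a term of order $\sqrt\epsilon$ times the squared effective horizon. At fixed $\epsilon$ it says nothing about long tasks. Treating whole trajectories as the contaminated samples does not help, since a trajectory of length $H$ may be clean with probability only $(1-\epsilon)^H$.

The obstacle is easy to describe. If a state has probability well below $\epsilon$, the adversary can insert it with a wrong action more often than it truly occurs. In a large environment nearly every state is of this kind, and one wrong action can ruin an episode. We therefore ask:

> **Can an offline learner tolerate a rate of arbitrary outliers that does not shrink with the horizon, and still converge to the expert?**

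Concretely, we let the *positions* of the outliers be random and their *values* be chosen by an adversary who sees everything (Definition 2.1). The experiments of [1] also place outliers at random, and some restriction on the positions is necessary (Theorem 5.1(c)).

The answer lies in the order of the data, which BC discards. A forged state looks genuine only if the surrounding steps fit it. The adversary controls $k$ given consecutive steps with probability $\epsilon^k$. If nonzero transition probabilities are at least $p$, the environment produces each feasible continuation of length $k$ with probability at least $p^k$. For $\epsilon\ll p$, genuine visits should therefore outnumber convincing forgeries, however rare the state is.

Two difficulties stand in the way of a proof. The records cannot be decoded, because the adversary can replace one feasible detour by another. Also, the learner does not know which continuations are feasible and must learn this from the same corrupted data.

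### 1.1 Main Contributions

All upper bounds concern a deterministic expert, finite state and action spaces, and the corruption of Definition 2.1. The first two items assume a finite class $\mathcal F$ that approximately contains the expert's trajectory law (Assumption 4.1).

- **(Threshold theorem)** If the nonzero initial and transition probabilities under the expert are at least $p$ and $\epsilon\le p/200$, our estimator has error $O(\log|\mathcal F|/n)$. With deterministic transitions and an arbitrary initial distribution, its error is $O(\epsilon+\log|\mathcal F|/n)$ (Theorem 4.3).

- **(Optimality for every state law)** For arbitrary dynamics, the estimator matches a lower bound for learners that know the law of the expert's states, up to constant factors in $\epsilon$ and in the error and a factor $O(\log|\mathcal F|)$ in $n$ (Theorem 4.1). The proof rests on a triangle inequality for contamination neighborhoods. Theorem 4.2 gives explicit conditions under which a decision can or cannot be forged.

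- **(Algorithm)** Under the same lower bound $p$ and for $\epsilon\le p/1200$, a polynomial-time algorithm recovers the expert exactly without knowing the dynamics. Its sample size depends on the smallest nonzero state probability (Theorem 4.4).

- **(Impossibility results)** The threshold has the right order in $p$. The threshold theorem fails if the pairs are shuffled, if the adversary chooses the positions, if $\log|\mathcal F|$ is replaced by $\log|\Pi|$, or if arbitrary stochastic experts are allowed (Theorem 5.1).

**Notation.** We write $[H]=\{1,\dots,H\}$. Total variation distance is $\mathrm{TV}$, and Hellinger distance is defined by $\mathrm{Hel}(P,Q)^2=\frac12\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$. Thus $\mathrm{Hel}^2\le\mathrm{TV}\le\sqrt2\,\mathrm{Hel}$. Unless stated otherwise, $C$ and $O(\cdot)$ denote universal constants.

**Outline.** Section 2 sets up the problem and Section 3 presents the two algorithms. Section 4 states their guarantees, and Section 5 gives the impossibility results. Section 6 discusses earlier work. The proofs are in Appendix A.

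## 2 Problem Setup

### 2.1 Imitation Learning

**Markov decision process.** The state space $\mathcal S$ and the action space $\mathcal A$ have finite sizes $S$ and $A$. An episode has $H$ steps. Transitions and rewards are unknown and may depend on the step. The total reward of an episode lies in $[0,R]$, and $J_\pi$ is its expectation under a policy $\pi$.

**The expert.** The expert $\pi^{\rm E}$ is deterministic and plays $\pi^{\rm E}_h(s)$ in state $s$ at step $h$. Its states $X=(X_1,\dots,X_H)$ form a Markov chain with law $\mu^{\rm E}$. We pad every path with a fixed dummy symbol at steps $0$ and $H+1$, so the initial draw counts as a transition. A path is *possible* if it has positive probability. We call $\mu^{\rm E}$ *$p$-bounded* if every transition along a possible path has probability at least $p$.

The error of a deterministic policy $\pi$ is
$$\mathrm{err}(\pi)=\Pr\big(\pi_h(X_h)\ne\pi^{\rm E}_h(X_h)\text{ for some }h\big).$$
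The two policies can be coupled until their first disagreement, so
$$J_{\pi^{\rm E}}-J_\pi\le R\cdot\mathrm{err}(\pi).\tag{1}$$

**Models.** A *model* is a pair $(\mu,\pi)$ consisting of a Markov law on $\mathcal S^H$ and a deterministic policy. We denote it by $P_{\mu,\pi}$, the law on $\mathcal Z=(\mathcal S\times\mathcal A)^H$ of $(X_h,\pi_h(X_h))_{h\in[H]}$ for $X\sim\mu$. Clean trajectories have law $P^{\rm E}=P_{\mu^{\rm E},\pi^{\rm E}}$.

### 2.2 Learning from corrupted trajectories

A *mask of rate $\epsilon$* is a random subset of $[H]$ that contains each step independently with probability $\epsilon$.

**Definition 2.1 (Corrupted Trajectories).** Draw $Z^1,\dots,Z^n\sim P^{\rm E}$ and masks $M^1,\dots,M^n$ of rate $\epsilon$, all independently. An adversary sees all of them and outputs $Y^1,\dots,Y^n\in\mathcal Z$ such that $Y^i_h=Z^i_h$ whenever $h\notin M^i$. The learner receives $\epsilon$ and $Y^1,\dots,Y^n$.

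Both the state and the action of a masked step may be replaced. The corruption affects only the record, and the environment evolves under the expert's true actions. This is Huber's model [11] applied to each step, and it is a form of cellwise contamination [12].

An *attack of rate $\epsilon$* is a Markov kernel on $\mathcal Z$. It draws a mask independently of its input and rewrites the masked steps by any randomized rule, which may depend on the input and the mask. Let $\mathcal N_\epsilon(P)$ be the set of laws obtained from $P$ by such attacks. This set is compact and convex. Define
$$d_\epsilon(P,Q)=\min\{\mathrm{Hel}(P',Q'):\ P'\in\mathcal N_\epsilon(P),\ Q'\in\mathcal N_\epsilon(Q)\}.$$
Thus $d_\epsilon(P,Q)=0$ means that $P$ and $Q$ can be corrupted into the same law.

## 3 Our Algorithms

### 3.1 The Trajectory Tournament

The estimator of [1] is a min-max tournament on random batches of pairs. We keep the min-max form but compare models on intact trajectories. The comparisons use the following bounded version of a classical test between convex sets of laws [14, 15, 16].

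**Lemma 3.1.** *For all laws $P,Q$ on $\mathcal Z$ there are functions $\psi_{PQ}=-\psi_{QP}:\mathcal Z\to[-\log4,\log4]$ such that*
$$\max_{P'\in\mathcal N_\epsilon(P)}\mathbb E_{P'}e^{\psi_{PQ}}\le1-\tfrac12d_\epsilon(P,Q)^2.$$

A large value of $\psi_{PQ}$ is evidence against $P$ and in favor of $Q$.

**Definition 3.1 (Trajectory Tournament).** Given a finite class $\mathcal F$ of models, compute
$$\widehat P\in\arg\min_{P\in\mathcal F}\ \max_{Q\in\mathcal F}\ \sum_{i=1}^n\psi_{PQ}(Y^i),\tag{2}$$
and return the policy $\widehat\pi$ of the model $\widehat P$.

The functions $\psi_{PQ}$ solve convex programs of exponential size, and we make no claim that (2) can be computed efficiently.

### 3.2 Trusted Path Counting

For $p$-bounded chains there is a direct method. It builds a layered graph of expert behavior, and counts a recorded step only if the record leading up to it stays close to the graph.

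A *vertex* at level $h$ is a triple $(h,s,a)$. We regard $Y^i_h$ and $Z^i_h$ as vertices, and start every trajectory at a root $o$ at level $0$. Put
$$\alpha=1/\log_2(1/\epsilon).\tag{3}$$

**Algorithm 1: Trusted Path Counting.**

1. **Input:** $Y^1,\dots,Y^n$, $\epsilon$ and $p$. Start with the graph $G=\{o\}$.
2. For $h=0,\dots,H-1$:
   - Call trajectory $i$ *trusted* if $G$ contains a path $o=x_0,x_1,\dots,x_h$ that, for every $k\le h$, differs from $Y^i$ in at most $\alpha k$ of the steps $h-k+1,\dots,h$.
   - Let $N(v)$ count the trusted trajectories with $Y^i_h=v$. Let $N(v,v')$ count those that also have $Y^i_{h+1}=v'$.
   - Add the vertex $v'$ and the edge $v\to v'$ whenever $N(v,v')>pN(v)/8$.
3. **Return** a policy that plays $a$ in state $s$ at step $h$ if $(h,s,a)\in G$. Ties and missing states are resolved arbitrarily.

Trust is computed by dynamic programming. Set $D_0(o)=0$ and
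$$D_h(v)=\min_{u\to v}\max\{D_{h-1}(u),0\}+\mathbf 1\{v\ne Y^i_h\}-\alpha.$$
Trajectory $i$ is trusted at level $h$ exactly when $\min_vD_h(v)\le0$. Each level has at most $n$ edges, so the algorithm takes $O(n^2H)$ operations.

## 4 Theoretical Analysis

The guarantees for the tournament use one assumption.

**Assumption 4.1.** The expert and the policies of all models in $\mathcal F$ belong to a class $\Pi$ of deterministic policies. Some $P^\circ\in\mathcal F$ satisfies $\mathrm{TV}(P^\circ,P^{\rm E})\le1/n$.

If the dynamics, including the initial distribution, lie in a known finite class $\mathcal P$, one can take $|\mathcal F|\le|\Pi||\mathcal P|$.

Without any such knowledge, one can take all deterministic policies and all chains whose transition probabilities are multiples of $1/(nSH)$. Rounding moves each of the $H$ transitions by at most $1/(nH)$ in total variation, so the assumption holds with $\log|\mathcal F|=O(S^2H\log(2nSAH))$. In a $p$-bounded chain each reachable state has at most $1/p$ successors, and this improves to $O(SH\log(2nSAH)/p)$.

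For a failure probability $\delta\in(0,1)$ we write
$$L=4+\log(|\mathcal F|/\delta).$$

### 4.1 Matching bounds for the policy error

Consider a learner that is told $\mu^{\rm E}$ and has only to identify the actions. The difficulty of its task is measured by
$$\omega(\epsilon,\gamma)=\max\big\{\mathrm{err}(\pi):\ \pi\in\Pi,\ d_\epsilon(P^{\rm E},P_{\mu^{\rm E},\pi})^2\le\gamma\big\}.$$
This quantity involves only the true state law. The tournament attains it without knowing that law.

**Theorem 4.1.** *Let the expert be deterministic and let the data follow Definition 2.1.*

*(a) Under Assumption 4.1 and for $\epsilon\le1/2$, with probability at least $1-\delta$ the Trajectory Tournament satisfies*
$$\mathrm{err}(\widehat\pi)\le\omega\big(2\epsilon,\ 25L/n\big).$$

*(b) For every $\mu^{\rm E}$, $\Pi\ni\pi^{\rm E}$, $\epsilon$ and $n$, there are two environments, on $\mathcal S$ and one added failure state, with the following properties. Their experts are optimal, belong to $\Pi$ and have state law $\mu^{\rm E}$, and one of them is $\pi^{\rm E}$. Against a suitable adversary, every offline learner has expected sub-optimality at least*
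$$\tfrac R4\,\omega\big(\epsilon,\ 1/(8n)\big)$$
*in one of the two.*

By (1), the tournament's sub-optimality is therefore at most four times the lower bound for an informed learner with $\lfloor n/(200L)\rfloor$ trajectories at rate $2\epsilon$. The lower bound takes the worst case over the consequences of non-expert actions, which the expert's trajectories do not reveal.

The main tool for part (a) is the next lemma.

**Lemma 4.1 (Triangle inequality).** *For all laws $P,Q,U$ on $\mathcal Z$ and all rates with $\epsilon+\epsilon'\le1$,*
$$d_{\epsilon+\epsilon'}(P,U)\le d_\epsilon(P,Q)+d_{\epsilon'}(Q,U).$$

An attack cannot simply be run backwards, because its mask need not be independent of its output. The proof shows instead that any two corruptions of $Q$ have a common further corruption.

### 4.2 Which decisions can be forged

Fix a deterministic policy $\pi$, and let $B_t=\{s:\pi_t(s)\ne\pi^{\rm E}_t(s)\}$. A *visit* is a pair $(x,t)$ in which $x$ is a possible path and $x_t\in B_t$.

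**Definition 4.1.** A visit $(x,t)$ is *$\lambda$-surprising* if there are $0\le l<t<r\le H+1$ such that both
$$\Pr(X_t\in B_t\mid X_l=x_l)\qquad\text{and}\qquad\Pr(X_t\in B_t\mid X_l=x_l,\ X_r=x_r)$$
are smaller than $\lambda^{r-l-1}$. Let $\sigma_\lambda(\pi)$ be the probability that $X$ makes a visit and that its first visit is $\lambda$-surprising.

For $\lambda$ near $\epsilon$, a surprising visit is less likely to occur than the window between $l$ and $r$ is to be masked.

**Theorem 4.2.** *Let $\mu^{\rm E}$ be any Markov law and $\pi$ any deterministic policy.*

*(a) If $0<\epsilon\le1/100$ and $\sigma_{100\epsilon}(\pi)\le\mathrm{err}(\pi)/10$, then*
$$d_\epsilon(P^{\rm E},P_{\mu^{\rm E},\pi})^2\ge\mathrm{err}(\pi)/35.$$

*(b) If every visit is $(\epsilon/6)$-surprising, then $d_\epsilon(P^{\rm E},P_{\mu^{\rm E},\pi})=0$.*

On clean data the squared Hellinger distance between these two laws equals $\mathrm{err}(\pi)$. In case (a), corruption costs only a constant factor of this information. In case (b), it removes all of it. The two cases are not exhaustive.

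### 4.3 The upper bound for the sub-optimality

Theorems 4.1(a) and 4.2(a) combine to give the threshold theorem and two extensions.

**Theorem 4.3 (Threshold theorem).** *Let the expert be deterministic, let the data follow Definition 2.1 with $0<\epsilon\le1/2$, and suppose Assumption 4.1 holds. With probability at least $1-\delta$, the Trajectory Tournament satisfies the following.*

*(a) If $\mu^{\rm E}$ is $p$-bounded and $\epsilon\le p/200$, then*
$$J_{\pi^{\rm E}}-J_{\widehat\pi}\le875\,\frac{RL}{n}.$$

*(b) Let $w$ be the number of steps at which some possible path makes a transition of probability below $200\epsilon$. Then*
$$J_{\pi^{\rm E}}-J_{\widehat\pi}\le CR\Big(w\epsilon+\frac Ln\Big).$$

*(c) Suppose any two possible paths that agree at steps $l$ and $r$, where $0\le l<r\le H$ and $r-l\le k$, also agree in between. Then*
$$J_{\pi^{\rm E}}-J_{\widehat\pi}\le CR\Big(\epsilon+H(400\epsilon)^k+\frac Ln\Big).$$

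These conditions concern only the true chain. The other models in $\mathcal F$ are arbitrary, and the tournament is not told $p$, $w$ or $k$.

Part (a) allows states whose probability is exponentially small in $H$. With the discretized class for $p$-bounded chains, it gives sub-optimality $\widetilde O(RSH/(pn))$. For $R=H$ and constant $p$, this is the minimax rate $SH^2/n$ for *clean* data [3], up to logarithms.

Part (b) covers deterministic transitions with any initial distribution, since then $w\le1$ for $\epsilon\le1/200$. Part (c) allows arbitrarily small transition probabilities, provided each random event leaves a trace in the state for $k$ steps.

**Remark 4.1.** The terms $w\epsilon$ and $H(400\epsilon)^k$ cannot be removed. Let a chain follow a fixed path, except that it independently takes each of $m$ disjoint detours of length $k$ with probability $(\epsilon/7)^k$. Let $\pi\in\Pi$ differ from the expert at the first state of each detour. Theorems 4.2(b) and 4.1(b) give a lower bound of order $R\min\{1,m(\epsilon/7)^k\}$ for every $n$. Take $k=1$ and $m=w$ for part (b), and $m=\lfloor H/(k+1)\rfloor$ for part (c).

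### 4.4 Exact recovery in polynomial time

Let $\rho_{\min}$ be the smallest nonzero value of $\Pr(X_h=s)$.

**Theorem 4.4.** *Let the expert be deterministic, let $\mu^{\rm E}$ be $p$-bounded, and let the data follow Definition 2.1 with $0<\epsilon\le p/1200$. If*
$$n\ge C\,\frac{SH\log(2SH/\delta)}{p\,\rho_{\min}},$$
*then with probability at least $1-\delta$, Algorithm 1 returns a policy with $\mathrm{err}(\widehat\pi)=0$.*

The tolerated rate does not depend on $S$, $H$ or $\rho_{\min}$. Even with clean data, order $1/\rho_{\min}$ trajectories are needed to see every reachable state.

## 5 Impossibility Results

**Theorem 5.1.** *Fix $\epsilon\in(0,1/2]$. In each case below there are a finite family of environments with optimal experts and an adversary such that every offline learner has at least the stated expected sub-optimality on some member. The experts are deterministic in (a)–(d), and their chains are $\frac12$-bounded in (b)–(d).*

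*(a) **Above the threshold.** If $p\le\min\{\frac12,\frac{\epsilon}{1-\epsilon}\}$, the bound $R\big(1-(1-p/2)^H\big)$ holds for $p$-bounded chains and every $n$.*

*(b) **Shuffled pairs.** If $H\ge6/\epsilon$ and the learner sees only the multiset of recorded pairs at each step, the bound is $\frac R2\big(1-\frac4\epsilon e^{-n\epsilon/12}\big)$.*

*(c) **Chosen positions.** If $H\ge1/\epsilon$ and the adversary may choose any $\epsilon$-fraction of the pairs, the bound is $R/2$ for every $n$.*

*(d) **No model class.** For every $n$, the bound $R/2$ holds for a family with horizon $O(1/\epsilon+\log n)$ whose experts lie in a known class with $\log_2|\Pi|=\lceil4/\epsilon\rceil$.*

*(e) **Stochastic experts.** With deterministic dynamics and $K=\lceil1/\epsilon\rceil$ actions, the bound is $R\big(1-(1-1/K)^H\big)$ for every $n$.*

For $p\le1/2$, Theorems 4.3(a) and 5.1(a) place the critical corruption rate between $p/200$ and $p/(1+p)$. Part (b) applies to BC, to the estimator of [1], and to every other method that ignores which pairs belong to the same trajectory. For $\epsilon\le1/400$, the tournament is consistent on the same family.

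## 6 Related Work

**Imitation learning.** Ross and Bagnell [4] showed how per-step errors compound. Rajaraman et al. [3] found the tabular minimax rate, and Foster, Block and Misra [2] proved bounds for general classes with no explicit horizon. Rohatgi et al. [5] obtained such bounds under misspecification by applying the $\rho$-estimator to whole trajectories. Their approximation term is a trajectory-level Hellinger distance, which can be close to $1$ in our setting when $\epsilon H$ is large.

**Robustness in imitation learning.** The closest work is [1], which posed the problem of arbitrary outliers among the pairs. It allows chosen positions and stochastic experts, and its guarantee degrades with $\epsilon$ and the horizon. Reweighting and scoring methods for imperfect demonstrators include [9, 10].

A separate line studies experts whose noisy actions are *executed*. There, offline learning can require exponentially many trajectories, while interaction avoids this [6, 7, 8]. Our outliers are errors of the record, so those lower bounds do not apply, but our recorded states cannot be trusted.

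**Robust statistics.** Building estimators from tests goes back to Le Cam and Birgé [14, 15]. Lemma 3.1 follows Goldenshluger, Juditsky and Nemirovski [16], and (2) has the form of the $\rho$-estimator [17]. Moduli of continuity for contaminated models appear in [18, 19]. The attack in Theorem 5.1(a) is that of Kearns and Li [13], repeated at each step. Robust estimation of the stationary law or the transition matrix of a Markov process is studied in [20, 21].

**Coding and percolation.** Our closeness condition is a version of the suffix distance used in interactive coding [22]. The sum over forged windows is a Peierls argument [23], and the last step in the proof of Theorem 4.2(b) is in the spirit of [24]. We know of no earlier statement of Lemma 4.1 or of Theorems 4.1–4.4.

### 6.1 Summary and Future Work

For a deterministic expert, randomly placed outliers and a class that approximately contains the expert's trajectory law, offline imitation is consistent below a corruption threshold. The threshold is proportional to the smallest nonzero transition probability and does not depend on the horizon. Reaching it requires the temporal order of the data.

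We have not determined the constant in the threshold, or closed the gap between the two cases of Theorem 4.2. It also remains open whether a polynomial-time algorithm can attain Theorem 4.3(a) without dependence on $\rho_{\min}$.

## Appendix A Proofs

### A.1 Proofs of Lemmas 3.1 and 4.1

**Proof of Lemma 3.1.** For $P=Q$ take $\psi=0$. Otherwise we construct $\psi_{PQ}$ and $\psi_{QP}$ together. For all $a,b\ge0$,
$$\min_{f\in[1/2,2]}\tfrac12(af+b/f)\le\tfrac12(a+b)-\tfrac14(\sqrt a-\sqrt b)^2.\tag{4}$$
To check this, assume by symmetry that $b\le a$, with $a>0$. If $b\ge a/4$, take $f=\sqrt{b/a}$. Otherwise take $f=1/2$ and use $\sqrt{ab}\ge2b$.

The function $\frac12(\mathbb E_{P'}f+\mathbb E_{Q'}[1/f])$ is convex in $f\in[1/2,2]^{\mathcal Z}$ and linear in $(P',Q')\in\mathcal N_\epsilon(P)\times\mathcal N_\epsilon(Q)$. Summing (4) over $\mathcal Z$ and applying the minimax theorem gives an $f$ such that $m_1=\max_{P'}\mathbb E_{P'}f$ and $m_2=\max_{Q'}\mathbb E_{Q'}[1/f]$ satisfy
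$$\tfrac12(m_1+m_2)\le1-\tfrac12d_\epsilon(P,Q)^2.$$
Put $e^{\psi_{PQ}}=f\sqrt{m_2/m_1}\in[1/4,4]$ and $\psi_{QP}=-\psi_{PQ}$. Both maxima in the lemma then equal $\sqrt{m_1m_2}\le\frac12(m_1+m_2)$. ∎

We prove Lemma 4.1 for general masks. Let $\mathsf M$ be any law on subsets of $[H]$, and define $\mathsf M$-attacks and $\mathcal N_{\mathsf M}$ as before.

Suppose $M\sim\mathsf M$ is independent of $Z$ and $Y=Z$ outside $M$. Then the law of $Y$ arises from that of $Z$ by an $\mathsf M$-attack: use the conditional law of $Y$ given $(Z,M)$, and change nothing where it is undefined. It follows that $\mathcal N_{\mathsf M}\subseteq\mathcal N_{\mathsf M'}$ whenever the two masks can be coupled with $M\subseteq M'$.

Let $\mathsf M_1\vee\mathsf M_2$ be the law of the union of independent masks. For $\Delta\in\{\mathrm{Hel},\mathrm{TV}\}$, let $\Delta_{\mathsf M}(P,Q)$ be the least $\Delta$-distance between $\mathcal N_{\mathsf M}(P)$ and $\mathcal N_{\mathsf M}(Q)$.

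**Lemma A.1.** $\Delta_{\mathsf M_1\vee\mathsf M_2}(P,U)\le\Delta_{\mathsf M_1}(P,Q)+\Delta_{\mathsf M_2}(Q,U)$.

*Proof.* Let $(P_1,Q_1)$ and $(Q_2,U_2)$ attain the two minima on the right. Draw $Z\sim Q$ and apply to it, independently, the attacks that produce $Q_1$ and $Q_2$. Call their masks $M_1,M_2$ and their outputs $Y_1,Y_2$.

Let $W$ equal $Y_1$ on $M_1$, $Y_2$ on $M_2\setminus M_1$, and $Z$ elsewhere. Then $W=Y_1$ outside $M_2$, and $M_2$ is independent of $Y_1$. Likewise $W=Y_2$ outside $M_1$, and $M_1$ is independent of $Y_2$. Hence there are an $\mathsf M_2$-attack $K_2$ and an $\mathsf M_1$-attack $K_1$ with $Q_1K_2=Q_2K_1$, both sides being the law of $W$.

Composing attacks takes the union of their masks. So $P_1K_2\in\mathcal N_{\mathsf M_1\vee\mathsf M_2}(P)$ and $U_2K_1\in\mathcal N_{\mathsf M_1\vee\mathsf M_2}(U)$. By the triangle and data processing inequalities,
$$\Delta(P_1K_2,U_2K_1)\le\Delta(P_1K_2,Q_1K_2)+\Delta(Q_2K_1,U_2K_1)\le\Delta(P_1,Q_1)+\Delta(Q_2,U_2).\qquad∎$$

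The union of independent masks of rates $\epsilon$ and $\epsilon'$ is a mask of rate at most $\epsilon+\epsilon'$. This gives Lemma 4.1.

### A.2 Proof of Theorem 4.1

**Upper bound.** For $Q\in\mathcal F$, let $\bar f(z,M)$ be the maximum of $e^{\psi_{P^\circ Q}(y)}$ over all $y$ that equal $z$ outside $M$. Choosing the maximizer is an attack, and $0\le\bar f\le4$. Lemma 3.1 and Assumption 4.1 therefore give
$$\mathbb E\bar f(Z^i,M^i)\le1-\tfrac12d_\epsilon(P^\circ,Q)^2+4/n.$$
Whatever the adversary does, $e^{\psi_{P^\circ Q}(Y^i)}\le\bar f(Z^i,M^i)$, and the right-hand sides are independent. By Markov's inequality and a union bound, with probability at least $1-\delta$,
$$\sum_i\psi_{P^\circ Q}(Y^i)\le L-\tfrac n2d_\epsilon(P^\circ,Q)^2\qquad\text{for all }Q\in\mathcal F.$$

On this event the objective in (2) is at most $L$ at $P^\circ$, and hence also at $\widehat P$. By antisymmetry,
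$$\tfrac n2d_\epsilon(P^\circ,\widehat P)^2-L\le\sum_i\psi_{\widehat PP^\circ}(Y^i)\le L.$$
Thus $d_\epsilon(P^\circ,\widehat P)\le2\sqrt{L/n}$. Since $d_0(P^{\rm E},P^\circ)\le n^{-1/2}$ and $L\ge4$, Lemma 4.1 gives
$$d_\epsilon(P^{\rm E},\widehat P)\le\tfrac52\sqrt{L/n}.$$

We now remove the estimated state law. Let $\phi:\mathcal Z\to\mathcal Z$ replace each action $a_h$ by $\widehat\pi_h(s_h)$. It acts on each step separately, so it maps $\mathcal N_\epsilon(P)$ into $\mathcal N_\epsilon(\phi P)$ for every $P$. It fixes $\widehat P$ and sends $P^{\rm E}$ to $P_{\mu^{\rm E},\widehat\pi}$. Data processing gives
$$d_\epsilon(\widehat P,P_{\mu^{\rm E},\widehat\pi})\le d_\epsilon(\widehat P,P^{\rm E}).$$
Applying Lemma 4.1 with $\widehat P$ in the middle, we obtain
$$d_{2\epsilon}(P^{\rm E},P_{\mu^{\rm E},\widehat\pi})^2\le25L/n.\tag{5}$$
Part (a) follows from the definition of $\omega$.

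**Lower bound.** Given a model $(\mu,\pi)$, define its *strict environment* as follows. The action prescribed by $\pi$ moves the state according to $\mu$. Any other action leads to an absorbing failure state. The episode earns $R$ if all $H$ actions agree with $\pi$, and $0$ otherwise. The policy $\pi$ is optimal there.

Let $\pi'$ attain $\omega=\omega(\epsilon,1/(8n))$, and take the strict environments of $(\mu^{\rm E},\pi^{\rm E})$ and $(\mu^{\rm E},\pi')$. Consider a state path on which the two experts prescribe different action sequences. For any policy, even a randomized or history-dependent one, the probabilities of producing these two sequences sum to at most $1$. So its sub-optimalities in the two environments sum to at least $R\omega$.

The adversary attacks the trajectories independently and produces laws $P'$ and $Q'$ with $\mathrm{Hel}(P',Q')^2\le1/(8n)$. Then
$$\mathrm{TV}(P'^{\otimes n},Q'^{\otimes n})\le\sqrt{2n}\,\mathrm{Hel}(P',Q')\le\tfrac12.$$
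The two expected sub-optimalities therefore sum to at least $R\omega/2$. ∎

### A.3 Proof of Theorem 4.2(a)

Let $\alpha$ be as in (3), so $\alpha<1$. Call $D\subseteq[H]$ *sparse at $t$* if $|D\cap I|\le\alpha|I|$ for every interval $I\subseteq[H]$ containing $t$. In particular, $t\notin D$. Call $D$ *dense on $I$* if $|D\cap I|\ge(1-\alpha)|I|$.

**Lemma A.2.** *A mask $M$ of rate $\epsilon\le1/100$ satisfies*
$$\Pr(M\text{ is not sparse at }t)\le2\epsilon/\alpha,\qquad\Pr(M\text{ is dense on }I)\le(4\epsilon)^{|I|}.$$

*Proof.* The first bound is the Hardy–Littlewood maximal inequality. Draw the mask on $\{1-H,\dots,N+H\}$. Call $t\in[N]$ bad if it lies in an interval of length at most $H$ on which the mask has density above $\alpha$. A minimal family of such intervals covering the bad points covers no point three times. So there are at most $2|M|/\alpha$ bad points. Every $t\in[N]$ is bad with the same probability, which bounds the probability in question. Take expectations and let $N\to\infty$.

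For the second bound, a union over subsets of $I$ gives $2^{|I|}\epsilon^{(1-\alpha)|I|}$, and $\epsilon^{-\alpha}=2$. ∎

Put $\lambda=100\epsilon$ and $q=\mathrm{err}(\pi)$. Say that a record $y\in\mathcal Z$ raises an *alarm at $t$* if there is a visit $(x,t)$ such that

- the visit is not $\lambda$-surprising, and
- the set of steps at which $x$ differs from the states of $y$ is sparse at $t$.

Consider any attack on either $P^{\rm E}$ or $P_{\mu^{\rm E},\pi}$, with true state path $X$, mask $M$ and output $Y$. Let $T$ be the first $t$ with $X_t\in B_t$, and $T=\infty$ if there is none. Then $\Pr(T<\infty)=q$. We bound three bad events.

**The first visit is surprising.** This has probability at most $q/10$ by hypothesis.

**$T<\infty$ and $M$ is not sparse at $T$.** Since $M$ is independent of $X$, this has probability at most $2\epsilon\log_2(1/\epsilon)\,q\le0.14q$.

**There is an alarm at some $t<T$.** Let $x$ witness the alarm. Then $x_t\in B_t$ and $X_t\notin B_t$. Let $l<t<r$ be the nearest steps at which $x$ and $X$ agree, which exist because of the padding. Put $I=\{l+1,\dots,r-1\}$ and $k=|I|$.

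At every unmasked step of $I$, the recorded state differs from $x$. Sparsity therefore forces $M$ to be dense on $I$. Define
$$g_1=\Pr(X_t\in B_t\mid X_l),\qquad g_2=\Pr(X_t\in B_t\mid X_l,X_r).$$
The visit $(x,t)$ is not surprising, and $x$ agrees with $X$ at $l$ and $r$. Hence $g_1+g_2\ge\lambda^k$. Also $T>l$.

Now fix $(l,t,r)$. By the Markov property, adding $X_1,\dots,X_{l-1}$ to the conditioning changes neither $g_1$ nor $g_2$. Consequently
$$\mathbb E\big[\mathbf 1\{T>l\}(g_1+g_2)\big]=2\Pr(T>l,\ X_t\in B_t)\le2\Pr(l<T\le t).$$
By the independence of $M$ and $X$, Lemma A.2 and Markov's inequality,
$$\Pr\big(M\text{ dense on }I,\ T>l,\ g_1+g_2\ge\lambda^k\big)\le2\cdot25^{-k}\Pr(l<T\le t).$$
For fixed $k$ and $j=t-l\in[k]$, the sum of $\Pr(l<T\le l+j)$ over $l$ is at most $jq$. So the third event has probability at most
$$q\sum_{k\ge1}k(k+1)25^{-k}\le0.091q.$$

**Conclusion.** The three events have total probability at most $q/3$. Outside them there are two possibilities. If $T=\infty$, there is no alarm. If $T<\infty$, then $X$ itself witnesses an alarm at $T$, this is the first alarm, and step $T$ is unmasked.

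Let $V$ be the set of records that raise an alarm and show the action of $\pi^{\rm E}$ at the first alarm. We have proved that $P'(V)\ge2q/3$ for all $P'\in\mathcal N_\epsilon(P^{\rm E})$, and that $Q'(V)\le q/3$ for all $Q'\in\mathcal N_\epsilon(P_{\mu^{\rm E},\pi})$. By data processing,
$$\mathrm{Hel}(P',Q')^2\ge\tfrac12\Big(\sqrt{2q/3}-\sqrt{q/3}\Big)^2\ge q/35.\qquad∎$$

### A.4 Proof of Theorem 4.2(b)

Put $\lambda=\epsilon/6$. For each visit $(x,t)$, fix a window $I(x,t)=\{l+1,\dots,r-1\}$ that witnesses its surprise. These windows may overlap. We therefore pass from one policy to the other in small increments and combine the increments with Lemma A.1.

**Interpolation.** For $\theta\in[0,1]$, let $P_\theta$ be the following law. Draw $X\sim\mu^{\rm E}$, and label each step independently by $\pi$ with probability $\theta$ and by $\pi^{\rm E}$ otherwise.

Let $I\subseteq[H]$ be an interval and $t\in I$. Define a measure $\nu^0_{t,I}$ by the same procedure, but with step $t$ labeled by $\pi^{\rm E}$, and restricted to the event $\{X_t\in B_t,\ I(X,t)=I\}$. Define $\nu^1_{t,I}$ likewise, with step $t$ labeled by $\pi$. The product rule gives
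$$\frac{dP_\theta}{d\theta}=\sum_{t,I}\big(\nu^1_{t,I}-\nu^0_{t,I}\big).\tag{6}$$

The measures $\nu^0_{t,I}$ and $\nu^1_{t,I}$ have the same marginal $\bar\nu_{t,I}$ on the steps outside $I$. Moreover,
$$\bar\nu_{t,I}(z_{I^c})\le\lambda^{|I|}P_\theta(z_{I^c}).\tag{7}$$
Indeed, by the Markov property the ratio $\bar\nu_{t,I}(z_{I^c})/P_\theta(z_{I^c})$ is at most $\Pr(X_t\in B_t\mid X_l=x_l,X_r=x_r)$, where $x_l$ and $x_r$ are the states of $z$ adjacent to $I$. The ratio is zero unless this probability is below $\lambda^{|I|}$.

**One increment.** Define a mask law $\mathsf M_\eta$ as follows. Activate each pair $(t,I)$ independently with probability $1-e^{-\eta\lambda^{|I|}}$, and take the union of the active intervals. Then $\mathsf M_\eta\vee\mathsf M_{\eta'}=\mathsf M_{\eta+\eta'}$.

For $b\in\{0,1\}$, define an $\mathsf M_\eta$-attack $K^b$. It changes its input $z$ only if exactly one pair $(t,I)$ is active. In that case, with probability
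$$\frac{\bar\nu_{t,I}(z_{I^c})}{\lambda^{|I|}P_\theta(z_{I^c})},$$
it redraws $z_I$ from $\nu^b_{t,I}$ conditioned on $z_{I^c}$. This is a probability by (7), with $0/0$ read as $0$.

In the next two displays, the error terms are in total variation norm and are uniform in $\theta$, with constants that may depend on $H$ and $\lambda$. The two attacks remove the same mass from $P_\theta$, and $K^b$ adds $\eta\sum_{t,I}\nu^b_{t,I}+O(\eta^2)$. By (6),
$$P_\theta K^1-P_\theta K^0=\eta\,\frac{dP_\theta}{d\theta}+O(\eta^2).$$
The law $P_\theta$ is polynomial in $\theta$, and $K^0$ changes its input with probability $O(\eta)$. Hence also
$$P_{\theta+\eta}K^0-P_\theta K^0=\eta\,\frac{dP_\theta}{d\theta}+O(\eta^2).$$

It follows that $\mathrm{TV}_{\mathsf M_\eta}(P_\theta,P_{\theta+\eta})=O(\eta^2)$. Take $\eta=1/N$ and apply Lemma A.1 to the $N$ increments. This gives $\mathrm{TV}_{\mathsf M_1}(P_0,P_1)=O(1/N)$ for every $N$. By compactness, $\mathcal N_{\mathsf M_1}(P_0)$ and $\mathcal N_{\mathsf M_1}(P_1)$ intersect.

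**Comparison of masks.** It remains to couple $\mathsf M_1$ inside a mask of rate $\epsilon$. Since $i\le2^{i-1}$, for $\lambda\le1/4$ and $k\ge1$ we have
$$\sum_{i\ge k}i\lambda^i\le(2\lambda)^k.\tag{8}$$
Let $\ell_j$ be the length of the longest active interval starting at $j$, or $0$ if there is none. These variables are independent. By (8), $\Pr(\ell_j\ge k)\le\beta^k$ with $\beta=\epsilon/3$. Enlarging the mask, we may assume that equality holds for all $k$.

Say that $j\le t$ *covers* $t$ if $\ell_j\ge t-j+1$. Let $J_t$ be the least $j$ that covers $t$, or $t+1$ if there is none. Condition on $J_1,\dots,J_t$, with $J_t=j$.

- No index below $j$ covers $t+1$.
- If $j\le t$, the only information about $\ell_j$ is that $\ell_j\ge t-j+1$. So $j$ covers $t+1$ with probability $\beta$.
- Nothing has been revealed about $\ell_i$ for $i>\min\{j,t\}$. Each such $i\le t+1$ covers $t+1$ with probability $\beta^{t+2-i}$.

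Thus, given the past, step $t+1$ is masked with probability at most $\beta+\beta/(1-\beta)\le\epsilon$. Coupling one step at a time completes the proof. ∎

### A.5 Proof of Theorem 4.3

Put $\lambda=200\epsilon$. If $\lambda\le1$, then (5) and Theorem 4.2(a), applied at rate $2\epsilon$, give
$$\mathrm{err}(\widehat\pi)\le\max\{10\sigma_\lambda(\widehat\pi),\ 875L/n\}.$$
By (1), it suffices to bound $\sigma_\lambda(\pi)$ for every $\pi$. We use two facts about a triple $l<t<r$ with window length $j=r-l-1$. Write $g=\Pr(X_t\in B_t\mid X_l)$.

- The triple witnesses a surprising visit of $X$ with probability at most $\mathbb E[g\mathbf 1\{g<\lambda^j\}]\le\lambda^j$.
- If all transitions of possible paths into steps $l+1,\dots,t$ have probability at least $\lambda$, the triple witnesses none. Indeed, at any visit $g\ge\lambda^{t-l}\ge\lambda^j$.

**(a)** Since $\lambda\le p$, the second fact gives $\sigma_\lambda(\pi)=0$.

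**(b)** If $w=0$, apply (a) with $p=\lambda$. If $w\ge1$ and $\lambda>1/2$, the claim is trivial for large $C$. Otherwise, each of the $w$ exceptional steps lies in $\{l+1,\dots,t\}$ for at most $j(j+1)/2$ triples of window length $j$. Hence
$$\sigma_\lambda(\pi)\le w\sum_{j\ge1}\tfrac12j(j+1)\lambda^j=\frac{w\lambda}{(1-\lambda)^3}\le8w\lambda.$$

**(c)** The claim is trivial if $\lambda>1/4$. If $r\le H$ and $j<k$, then $X_l$ and $X_r$ determine $X_t$, so the triple witnesses no surprise. For each $j$ there are at most $Hj$ triples, and at most $j$ of them have $r=H+1$. By (8),
$$\sigma_\lambda(\pi)\le H\sum_{j\ge k}j\lambda^j+\sum_{j\ge1}j\lambda^j\le H(2\lambda)^k+2\lambda.\qquad∎$$

### A.6 Proof of Theorem 4.4

Let $\rho(v)$ and $\rho(v,v')$ be the probabilities that a clean trajectory uses a given vertex or edge. Call the vertex or edge *real* if this probability is positive. There are at most $SH+1$ real vertices, and every real edge satisfies $\rho(v,v')\ge p\rho(v)$.

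**Concentration.** The following counts depend only on the clean trajectories and the masks.

- For a real vertex $u$ at level $l$ and $h\ge l$, let $F(u,h)$ count the $i$ such that $Z^i_l=u$ and $M^i$ is dense on $\{l+1,\dots,h\}$. The density condition is empty when $h=l$.
- Let $F'(u,h)$ count those among them with $h+1\in M^i$.
- For a real edge $v\to v'$ leaving level $h$, let $E(v,v')$ count the $i$ such that $Z^i$ uses the edge, $h+1\notin M^i$, and $M^i$ is sparse at $h$. The last condition is omitted when $h=0$.

A binomial variable $W$ satisfies $\mathbb E2^W\le e^{\mathbb EW}$, so $\Pr(W>2\mathbb EW+\tau)\le2^{-\tau}$. Take $\tau=\log_2(16SH^2/\delta)$. By Lemma A.2 and a union bound, with probability at least $1-\delta/2$, for all $u$ and $h$,
$$F(u,h)\le2n\rho(u)(4\epsilon)^{h-l}+\tau,\qquad F'(u,h)\le2n\epsilon\rho(u)(4\epsilon)^{h-l}+\tau.\tag{9}$$

Lemma A.2 also gives $\mathbb EE(v,v')\ge0.9n\rho(v,v')$. By the Chernoff bound,
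$$E(v,v')\ge n\rho(v,v')/2\tag{10}$$
fails with probability at most $e^{-np\rho_{\min}/12}$. For large $C$, (9) and (10) hold simultaneously for all real vertices and edges with probability at least $1-\delta$. The bound on $n$ also ensures $(SH+1)\tau\le pn\rho_{\min}/64$. We work on this event.

**Induction.** Put $\Lambda=96/p$. We claim that, up to each level $h$:

1. $G$ contains every real edge.
2. Every vertex of $G$ is real.
3. Every vertex $v$ of $G$ satisfies $\sum_{u\to v}\rho(u)\le\Lambda\rho(v)$.

The graph may contain false edges, and property 3 limits their effect. The claim is trivial for $h=0$. Assume it for $h$, and let $v\in G$ be at level $h$. By property 3, the vertices at level $h-k$ from which $G$ has a path to $v$ have total mass at most $\Lambda^k\rho(v)$.

Since $\alpha<1$, the witnessing path of a trusted trajectory $i$ ends at $Y^i_h$. Suppose $Y^i_h=v$, and let $u$ be the last vertex that this path shares with $Z^i$. Every later unmasked step up to $h$ is a mismatch, so $i$ is counted in $F(u,h)$. Since $4\epsilon\Lambda\le1/3$, (9) gives
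$$N(v)\le2n\rho(v)\sum_{k\ge0}(4\epsilon\Lambda)^k+(SH+1)\tau<4n\rho(v).$$
In the same way, the number of these trajectories whose step $h+1$ is masked is at most
$$3\epsilon n\rho(v)+(SH+1)\tau\le pn\rho(v)/32.\tag{11}$$

By property 1, every trajectory counted in $E(v,v')$ is trusted, with its own clean path as witness. For a real edge $v\to v'$, (10) therefore gives
$$N(v,v')\ge n\rho(v,v')/2\ge pn\rho(v)/2>pN(v)/8.$$
So all real edges are added, which is property 1 at level $h+1$. Summing the first inequality over the real edges leaving $v$ gives $N(v)\ge n\rho(v)/2$.

Now let $v\to v'$ be any added edge. Then $N(v,v')>pn\rho(v)/16$. By (11), more than $pn\rho(v)/32$ trajectories have $Y^i_h=v$ and $Z^i_{h+1}=v'$. Hence $v'$ is real, which is property 2.

For different $v$, these sets of trajectories are disjoint. Their union has size at most $F(v',h+1)\le3n\rho(v')$. This gives property 3.

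At the end, the vertices of $G$ are exactly the real ones. The returned policy therefore agrees with the expert on every possible path. ∎

### A.7 Proof of Theorem 5.1

Parts (a)–(d) use strict environments with actions $\{0,1\}$. At designated *decision states* of step $h$, the expert plays a bit $\theta_h$. Elsewhere it plays $0$. We draw these bits independently and uniformly, and bound the average sub-optimality. If the data are independent of $\theta$, a learner matches the expert along a path with $j$ decision states with probability at most $2^{-j}$.

**(a)** At each step, independently, the state is a decision state with probability $p$ and a neutral state otherwise. This chain is $p$-bounded because $p\le1/2$.

At a masked step, the adversary writes the decision state with action $1-\theta_h$ with probability $(1-\epsilon)p/\epsilon\le1$. Otherwise it writes the neutral state with action $0$. The decision state then appears with each action with probability $(1-\epsilon)p$, independently across steps. So the data are independent of $\theta$, and the learner succeeds with probability at most $(1-p/2)^H$.

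**(b)** Let $K$ be the least power of two with $K\ge2/\epsilon$. Then $K<4/\epsilon$ and $K+\log_2K\le H$. The chain tosses $\log_2K$ fair coins to select one of $K$ tracks, and then stays on that track. Track $j$ has one decision state, at step $h_j=\log_2K+j$.

At step $h_j$, let $U$ count the unmasked trajectories on track $j$, and let $V$ count all masked trajectories. Since $1/K\le\epsilon/2$,
$$\Pr(U>V)\le\mathbb E\,2^{(U-V)/2}\le\Big(1+\tfrac\epsilon2(\sqrt2-1)-\epsilon\big(1-\tfrac1{\sqrt2}\big)\Big)^n\le e^{-n\epsilon/12}.$$
If $U\le V$, the adversary writes the decision state with the wrong action at exactly $U$ masked positions, and a fixed neutral pair at the others. It leaves all steps other than $h_1,\dots,h_K$ unchanged.

The event that this succeeds for every $j$ is independent of $\theta$ and has probability at least $1-Ke^{-n\epsilon/12}$. On this event the multisets do not depend on $\theta$, so the learner fails with probability at least $1/2$.

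**(c)** Take a single deterministic path with one decision state, at step $1$. The adversary overwrites that step in every trajectory.

**(d)** Put $m=\lceil4/\epsilon\rceil$, and let $N$ be the least power of two with $N\ge10(m+1)(n+1)^2$. The chain tosses $\log_2N$ fair coins to select an element of $[N]$. In each of the next $m$ steps it applies a permutation of $[N]$. During these steps, the first $\lfloor\epsilon N\rfloor$ elements are the decision states. Their fraction $q$ lies in $[\epsilon/2,\epsilon]$. The class $\Pi$ is indexed by the $m$ bits $\theta_h$.

Draw the permutations independently and uniformly, and consider the $n$ training paths together with one test path. Compare their law with the ideal law in which all states in the last $m$ steps are independent and uniform. The two laws coincide conditionally on no two paths sharing a state in the last $m+1$ steps. Their total variation distance is therefore at most $(m+1)(n+1)^2/N\le1/10$.

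Apply the attack of (a) to the last $m$ steps, with $q$ in place of $p$, and draw each written state uniformly among those of the required kind. Under the ideal law the data and the test path are independent of each other and of $\theta$. The learner then succeeds with probability at most $(1-q/2)^m\le1/e$. Under the true law it therefore fails with probability at least $1-1/e-1/10>1/2$.

**(e)** There is one ordinary state at each step. One of the $K$ actions, chosen independently and uniformly for each step, leads to failure. The episode earns $R$ if it avoids all of these actions. The expert plays uniformly among the other $K-1$ actions.

Since $(1-\epsilon)/(K-1)\le1/K$, the adversary can make every recorded action uniform on all $K$ actions, independently across steps. The data then carry no information, and the learner survives with probability $(1-1/K)^H$. ∎
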